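\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ht}{\mathcal{H}_t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}

\title{A Short Convergence Proof for the Diffusion-based\\
Semi-supervised Spectral Algorithm on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Xia, Jiang and Shi for semi-supervised spectral regression on a manifold, where the heat kernel is estimated by a graph Laplacian. An energy estimate shows that the estimated kernel is the Gram matrix of vectors uniformly close to the true heat kernel features. The algorithm is therefore a linear regression with perturbed covariates, and a single bias--variance decomposition bounds its error. The proof uses no spectral convergence theorem for graph Laplacians, no eigenvector perturbation and no spectral gap. It also yields a sharper bound under weaker conditions on the hyperparameters.
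\end{abstract}

\section{Introduction}

When high-dimensional inputs lie on a manifold $\M\subset\R^D$ of small dimension $d$, one expects the accuracy of regression to be governed by $d$. Spectral algorithms \cite{BPR}, which apply a filter to the eigenvalues of a kernel matrix, meet this expectation when the kernel is the heat kernel of $\M$ \cite{MRD,XS}. That kernel is usually unknown, but it can be estimated from unlabeled data through a graph Laplacian \cite{DWW}.

Xia, Jiang and Shi \cite{XJS} combined these two ideas. From $N$ inputs, of which $m$ are labeled, their algorithm estimates the heat kernel by $K$ eigenpairs of a graph Laplacian with bandwidth parameter $\epsilon$. It then filters the leading $q$ eigenvalues of the labeled block. Their main result \cite[Theorem 4]{XJS}, restated as Theorem~\ref{thm:main} below, bounds the prediction error at every unlabeled point.

To our knowledge, theirs is the only existing proof. It follows individual eigenvectors through the algorithm. The $\ell^2$ convergence of graph eigenvectors \cite{CW22} is upgraded to uniform convergence by the regularity theory of \cite{CGL}, and summed to estimate the heat kernel. The Davis--Kahan theorem and an eigengap estimate then compare the algorithm with a truncated estimator based on the true kernel. That estimator is analyzed with results from \cite{GXGZ} and extensions of results from \cite{XS}.

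Our proof replaces this chain by two steps. First, we compare the heat flows started from a point mass on the graph and on the manifold. The low frequencies agree by the maximum principle, and the rest decays quickly by a Poincar\'e inequality. As a result, the estimated kernel is the Gram matrix of vectors $z_j$ close to the features $H_t(x_j,\cdot)$. Second, the algorithm is exactly a truncated spectral regression on the covariates $z_j$, and we analyze it in its own eigenbasis. Only the features and their covariance operator are compared with the true ones, so discontinuous filters and repeated eigenvalues cause no difficulty. Apart from elementary operator theory, we quote only the classical facts in Lemma~\ref{lem:classical} and three scalar concentration inequalities.

The bound obtained in this way is stronger than the original one. For every filter of qualification at least one, and for all large enough $q$, it reads
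\[
\max_{1\le j\le N}|\tilde f_{D,\lambda}(j)-f^*(x_j)|
\lesssim (\log m)^{\frac d4}\sqrt{\frac{\log\log m}{m}}
+m^{\frac14}\Big(\frac1K+\sqrt\epsilon\,(\log N)^b\Big)
\]
at a fixed confidence level. Here $\tilde f_{D,\lambda}$ is the estimator, $f^*$ is the regression function, and $b$ depends only on $d$.

Several ingredients come from earlier work. Our Poincar\'e inequality is a variant of the heat kernel interpolation argument by which Cheng and Wu \cite{CW22} bound graph eigenvalues from below; see also Wahl \cite{Wahl}. Its use in an energy estimate is in the spirit of Nash \cite{Nash}. Pointwise consistency of graph Laplacians is classical \cite{CL,Singer}. Cheng and Wu \cite{CW26} recently propagated one-step errors along the graph diffusion to approximate the heat semigroup on a bounded test function, without eigenvectors, but left the analysis of heat kernel estimators aside. The uniform heat kernel estimates of \cite{DWW,HHS} proceed mode by mode and restrict the bandwidth in terms of spectral gaps. On the statistical side, principal component regression with perturbed covariates is studied in \cite{ASSS}. We handle the source condition as in \cite{BPR}, and we pass to the uniform norm by an embedding inequality of the kind used in \cite{FS,MRD,XS}.

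Section~\ref{sec:background} fixes the notation and states the heat kernel estimate. Section~\ref{sec:main} recalls the algorithm and states the convergence results, which are proved in Section~\ref{sec:analysis}. The Appendix proves the heat kernel estimate.

\section{Notations and Theoretical Backgrounds}\label{sec:background}

We work in the setting of \cite{XJS}. Let $\M\subset\R^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary, with volume measure $\mu_g$ and geodesic distance $d_\M$. Put $p=1/\mathrm{vol}(\M)$ and $\nu=p\mu_g$. The labeled pairs $(x_i,y_i)_{i\le m}$ are drawn from a distribution on $\M\times\R$ with marginal $\nu$ and regression function $f^*(x)=\E[y\mid x]$. The unlabeled inputs $x_{m+1},\dots,x_N$ are drawn from $\nu$, and all draws are independent. A diffusion time $t>0$ is fixed.

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ for $A\lesssim B\lesssim A$. Constants may depend on $\M$, on $t$, on the constants in our assumptions, and on the implied constants in \eqref{eq:eps} and \eqref{eq:lambda}. They never depend on $m,N,K,q,\epsilon$, nor on the confidence parameter $\tau$ unless this is stated.

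We use the following standard inequalities \cite{BLM}.
\begin{itemize}
\item (Bernstein) The average of $n$ i.i.d.\ variables, bounded in absolute value by $B$ and of variance at most $v$, deviates from its mean by more than $u$ with probability at most $2\exp(-nu^2/(2v+2Bu))$.
\item (Hoeffding) A centered variable $X$ with values in an interval of length $2M$ satisfies $\E e^{aX}\le e^{a^2M^2/2}$ for all $a\in\R$.
\item (McDiarmid) If a function of $n$ independent variables changes by at most $B$ when one variable is changed, then it exceeds its mean by more than $B\sqrt{n\tau/2}$ with probability at most $e^{-\tau}$.
\end{itemize}

\subsection{Manifold and Heat Kernel}

Let $\Delta$ be the nonnegative Laplace--Beltrami operator. Its eigenvalues are $0=\mu_1<\mu_2\le\cdots$, and its eigenfunctions $\psi_k$ are orthonormal in $L^2(\mu_g)$. The kernel of $e^{-s\Delta}$ is
\[
H_s(x,x')=\sum_{k\ge1}e^{-s\mu_k}\psi_k(x)\psi_k(x'),
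\]
and $H_s(x,\cdot)$ is a probability density with respect to $\mu_g$. Fix $\kappa\ge1$ with $\sup_xH_t(x,x)\le\kappa^2$.

\begin{lemma}\label{lem:classical}
There are constants $0<C_{low}\le C_{up}$ such that
\begin{align}
&C_{low}k^{2/d}\le\mu_k\le C_{up}k^{2/d} &&(k\ge2),\label{eq:weyl}\\
&\|\psi_k\|_{C^3(\M)}\lesssim(1+\mu_k)^{d+2} &&(k\ge1),\label{eq:elliptic}\\
&H_s(x,x')\lesssim s^{-d/2}e^{-d_\M(x,x')^2/(8s)} &&(0<s\le1).\label{eq:gauss}
\end{align}
\end{lemma}

These are, respectively, Weyl's law \cite{Chavel}, elliptic regularity combined with Sobolev embedding \cite{Taylor}, and the Gaussian upper bound \cite{LY}.

\subsection{Diffusion Space and Integral Operator}

The diffusion space $\Ht$ consists of the functions $f=\sum_ka_k\psi_k$ with $\|f\|^2:=\sum_ke^{t\mu_k}a_k^2<\infty$. Norms and inner products without a subscript are those of $\Ht$, or operator norms. The features $\Phi_x=H_t(x,\cdot)$ satisfy $f(x)=\langle f,\Phi_x\rangle$ and $\|\Phi_x\|\le\kappa$, so that $\|f\|_\infty\le\kappa\|f\|$. The integral operator
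\[
T=T_\nu=\int_\M\Phi_x\otimes\Phi_x\,d\nu(x)
\]
has the orthonormal eigenbasis $e^{-t\mu_k/2}\psi_k$ in $\Ht$. Its eigenvalues $\gamma_k=pe^{-t\mu_k}$ satisfy $\sum_k\gamma_k\le\kappa^2$.

\subsection{Regularization Family}

A regularization family $\{g_\lambda\}_{\lambda>0}$ satisfies
\begin{equation}\label{eq:filter}
0\le g_\lambda(s)\le\min\{1/s,\,1/\lambda\},\qquad 0<s\le\kappa^2.
\end{equation}
Its qualification $\xi$ is the supremum of the exponents $a>0$ for which $1-sg_\lambda(s)\le(\lambda/s)^a$ for all such $s$ and all $\lambda$. If $\xi\ge1$, then
\begin{equation}\label{eq:qual}
0\le s\,(1-sg_\lambda(s))\le\lambda,\qquad 0<s\le\kappa^2.
\end{equation}
This is clear for $s\le\lambda$, and for $s>\lambda$ it follows by letting $a$ tend to $\xi$. In \cite{XJS} these definitions are written with strict inequalities. We use only \eqref{eq:filter} and \eqref{eq:qual}, which hold under either convention.

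\subsection{Graph Laplacian and Heat Kernel Estimation}

Let $K_\epsilon(x,x')=(4\pi\epsilon)^{-d/2}e^{-|x-x'|^2/(4\epsilon)}$, where $|\cdot|$ is the Euclidean norm and
\begin{equation}\label{eq:eps}
\epsilon\sim\Big(\frac{\log N}{N}\Big)^{\frac1{d/2+2}}.
\end{equation}
The un-normalized graph Laplacian acts on $u\in\R^N$ by
\[
(Lu)_i=\frac1{p\epsilon N}\sum_{j=1}^NK_\epsilon(x_i,x_j)(u_i-u_j).
\]
Let $0=\tilde\mu_1\le\dots\le\tilde\mu_N$ be its eigenvalues, with eigenvectors $\tilde v_k$ that are orthonormal for $\langle u,v\rangle_N=\frac1{pN}\sum_iu_iv_i$. The heat kernel estimator is
\[
\tilde H_{t,K}(i,j)=\sum_{k\le K}e^{-t\tilde\mu_k}\tilde v_k(i)\tilde v_k(j).
\]
The next theorem, proved in Appendix~\ref{app}, contains all that we need to know about the graph.

\begin{theorem}\label{thm:features}
Assume \eqref{eq:eps}. There are constants $C_0$ and $b=b(d)$ such that, for all large $N$, the following holds on an event $\Omega_1$ that is determined by the inputs and has probability at least $1-N^{-8}$. For every $1\le K\le N$ there are $z_1,\dots,z_N\in\Ht$, not depending on the labels, such that for all $i,j\le N$,
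\begin{equation}\label{eq:features}
\tilde H_{t,K}(i,j)=\langle z_i,z_j\rangle,\qquad
\|z_j-\Phi_{x_j}\|\le\eta:=C_0\Big(\frac1K+\sqrt\epsilon\,(\log N)^b\Big).
\end{equation}
\end{theorem}

\begin{remark}
In particular, $\max_{i,j}|\tilde H_{t,K}(i,j)-H_t(x_i,x_j)|\lesssim\eta\lesssim1/K+\epsilon^{1/4}$. This is the estimate of \cite[Theorem 2]{XJS}, with no condition linking $K$ to $\epsilon$.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Diffusion-Based Spectral Algorithm}

Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_m\ge0$ be the eigenvalues of $\tilde H_{t,m}=\frac1m(\tilde H_{t,K}(i,j))_{i,j\le m}$, and put $\tilde\lambda_k=0$ for $k>m$. Let $\tilde u_k$ be corresponding eigenvectors, orthonormal for the Euclidean inner product. The estimator of \cite{XJS} is
\begin{equation}\label{eq:estimator}
\begin{aligned}
\tilde f_{D,\lambda}(j)&=\sum_{k\le q}g_\lambda(\tilde\lambda_k)\Big(\frac1m\sum_{i\le m}y_i\tilde\phi_k(i)\Big)\tilde\phi_k(j),\\
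\text{where}\quad\tilde\phi_k(j)&=(m\tilde\lambda_k)^{-1/2}\sum_{i\le m}\tilde u_k(i)\tilde H_{t,K}(i,j).
\end{aligned}
\end{equation}
Here and below, terms with $\tilde\lambda_k=0$ are omitted.

On $\Omega_1$ this is a linear regression on the vectors $z_i$. Give $\R^m$ the inner product $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$, and define $Z:\Ht\to\R^m$ by $Zf=(\langle f,z_i\rangle)_{i\le m}$. Then
\[
Z^*u=\frac1m\sum_{i\le m}u_iz_i,\qquad ZZ^*=\tilde H_{t,m},\qquad S:=Z^*Z=\frac1m\sum_{i\le m}z_i\otimes z_i.
\]
Hence the nonzero eigenvalues of $S$ are the nonzero $\tilde\lambda_k$, with orthonormal eigenvectors $\phi_k=(m\tilde\lambda_k)^{-1/2}\sum_i\tilde u_k(i)z_i$. Since $\tilde\phi_k(j)=\langle\phi_k,z_j\rangle$, formula \eqref{eq:estimator} becomes
\begin{equation}\label{eq:linear}
\tilde f_{D,\lambda}(j)=\langle GZ^*y,z_j\rangle,\qquad
G=\sum_{k\le q}g_\lambda(\tilde\lambda_k)\,\phi_k\otimes\phi_k,\qquad y=(y_i)_{i\le m}.
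\end{equation}

\subsection{Convergence Results}

The assumptions are those of \cite{XJS}.

\begin{assumption}\label{as:source}
$f^*=T^rg_0$ for some $r>1$ and $g_0\in\Ht$.
\end{assumption}

\begin{assumption}\label{as:bounded}
$|y_i|\le M$ almost surely, for some constant $M$.
\end{assumption}

\begin{assumption}\label{as:qual}
The qualification satisfies $\xi\ge1$.
\end{assumption}

The choice of the regularization parameter is also theirs:
\begin{equation}\label{eq:lambda}
\lambda\sim\frac{\ell}{\sqrt m},\qquad\text{where }\ell=(\log m)^{d/4}.
\end{equation}
Put $\rho=C_{low}/C_{up}$ and $\beta=\frac\xi2-\frac{\xi+1/2}{2r+1}$, with $\beta=\infty$ if $\xi=\infty$.

\begin{theorem}[{\cite[Theorem 4]{XJS}}]\label{thm:main}
Let Assumptions \ref{as:source}--\ref{as:qual}, \eqref{eq:eps} and \eqref{eq:lambda} hold, and take
\[
q=\Big\lfloor\Big(\frac{\log m}{C_{up}t(2r+1)}\Big)^{d/2}\Big\rfloor .
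\]
Let $\tau\ge1$, let $m$ be sufficiently large, and let $m\le K\le N$. With probability at least $1-3e^{-\tau}$, for all $\alpha>0$ and all $1\le j\le N$,
\begin{equation}\label{eq:main}
|\tilde f_{D,\lambda}(j)-f^*(x_j)|\le Cm^{-\theta_1}(\log m)^{\theta_2}
+C'm^{\frac3{2r+1}+1}(\log m)^{\frac d2}\Big(\frac1K+\epsilon^{\frac14}\Big),
\end{equation}
where
\[
\theta_1=\min\Big\{\frac\rho2,\beta\Big\}-\frac\alpha4,\qquad
\theta_2=\begin{cases}
\frac{d\xi}4-\frac{d\alpha}8,&\rho/2\ge\beta,\\[2pt]
\frac12+\frac d4-\frac{d\alpha}8,&\rho/2<\beta.
\end{cases}
\]
The constants $C,C'$ and the threshold for $m$ may depend on $\tau$, but not on $m,K,N,\epsilon,\alpha$.
\end{theorem}

\begin{remark}
In \cite{XJS}, the bound is asserted for $j>m$, under further conditions on $K$ and $\epsilon$. It is stated on an intersection $E_1\cap E_2\cap E_3$, where $E_1$ and $E_2$ come from auxiliary theorems and $E_3$ is some event of probability greater than $1-20e^{-\tau}$. The event of Theorem~\ref{thm:main} can serve as $E_3$, and $E_1,E_2$ are not needed. The threshold for $m$ depends on $\tau$ there as well; see \cite[Theorem 5]{XJS}.
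\end{remark}

We deduce Theorem~\ref{thm:main} from the following bound, which holds for every truncation level $q$.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{as:source}--\ref{as:qual}, \eqref{eq:eps} and \eqref{eq:lambda} hold, and let $\eta$ be as in \eqref{eq:features}. There is a constant $c_0$ with the following property. If $\tau\ge1$, $c_0\tau\le m\le N$, $c_0\le K\le N$, and $q\ge1$ is an integer, then with probability at least $1-N^{-8}-2e^{-\tau}$,
\begin{equation}\label{eq:sharp}
\max_{j\le N}|\tilde f_{D,\lambda}(j)-f^*(x_j)|
\lesssim\ell\,\gamma_{q+1}^{\,r+1/2}+\tau\ell\sqrt{\frac{\log\log m}m}+\tau m^{1/4}\eta.
\end{equation}
\end{theorem}

If $q\ge\big(\log m/(C_{low}t(2r+1))\big)^{d/2}$, then $\gamma_{q+1}^{r+1/2}\lesssim m^{-1/2}$ by \eqref{eq:weyl}, and we obtain the rate displayed in the introduction. This includes Tikhonov regularization, for which \cite{XJS} gives a separate argument.

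\section{Convergence Analysis}\label{sec:analysis}

We work under the hypotheses of Theorem~\ref{thm:sharp}, with $c_0$ large. We first compare $S$ with $T$, and then bound the bias and the noise of \eqref{eq:linear}.

The operator $T_m=\frac1m\sum_{i\le m}\Phi_{x_i}\otimes\Phi_{x_i}$ is an average of independent terms with mean $T$ and Hilbert--Schmidt norm at most $\kappa^2$. Thus $\E\|T_m-T\|_{HS}^2\le\kappa^4/m$, and changing one input changes $\|T_m-T\|_{HS}$ by at most $2\kappa^2/m$. By McDiarmid's inequality, $\|T_m-T\|_{HS}\le3\kappa^2\sqrt{\tau/m}$ on an event $\Omega_2$ of probability at least $1-e^{-\tau}$. On $\Omega_1$ we have $\|S-T_m\|_{HS}\le\eta(2\kappa+\eta)$, and $\eta\le1$ because $c_0$ is large. So on $\Omega_1\cap\Omega_2$,
\begin{equation}\label{eq:delta}
\|S-T\|_{HS}\le\delta:=3\kappa^2\big(\sqrt{\tau/m}+\eta\big).
\end{equation}

From now on, \emph{fix inputs in $\Omega_1\cap\Omega_2$}, so that only the labels are random. For large $c_0$ we have $\delta\le\gamma_2$. Hence $\|S\|\le\gamma_1+\gamma_2\le\kappa^2$, and \eqref{eq:filter} and \eqref{eq:qual} apply to the nonzero eigenvalues of $S$. Define a norm on $\Ht$ by
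\begin{equation}\label{eq:norm}
\|f\|_\lambda^2:=\langle f,(T+\lambda)f\rangle\le\langle f,(S+\lambda+\delta)f\rangle.
\end{equation}
By \eqref{eq:filter}, $sg_\lambda(s)^2\le1/\lambda$ and $(s+\lambda+\delta)sg_\lambda(s)^2\le2+\delta/\lambda$. Since $(GZ^*)(GZ^*)^*=GSG$, it follows that for all $u\in\R^m$,
\begin{equation}\label{eq:stable}
\|GZ^*u\|\le\lambda^{-1/2}\|u\|_m,\qquad
\|GZ^*u\|_\lambda\le(2+\delta/\lambda)^{1/2}\|u\|_m.
\end{equation}
The norm $\|\cdot\|_\lambda$ controls the uniform norm, even after running the heat flow backward for a short time.

\begin{lemma}\label{lem:embed}
Let $\sigma=t/(3\log m)$. Then $\sup_{x,x'}H_\sigma(x,x')\lesssim\ell^2$, and every $f\in\Ht$ satisfies
\[
\|f\|_\infty\le\|e^{\sigma\Delta}f\|_\infty\lesssim\ell\,\|f\|_\lambda.
\]
\end{lemma}

\begin{proof}
The bound on $H_\sigma$ follows from \eqref{eq:gauss}. Since $\lambda\gtrsim1/m$,
\[
e^{3\sigma\mu_k}=e\,\big(e^{t\mu_k}/m\big)^{1/\log m}\le e\,\big(1+e^{t\mu_k}/m\big)\lesssim p+\lambda e^{t\mu_k}.
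\]
For $f=\sum_ka_k\psi_k$, the Cauchy--Schwarz inequality now gives
\[
\Big|\sum_ke^{\sigma\mu_k}a_k\psi_k(x)\Big|^2\le H_\sigma(x,x)\sum_ke^{3\sigma\mu_k}a_k^2
\lesssim\ell^2\sum_k(p+\lambda e^{t\mu_k})a_k^2=\ell^2\|f\|_\lambda^2.
\]
The remaining inequality holds because $e^{-\sigma\Delta}$ is an averaging operator.
\end{proof}

\subsection{Truncation and Regularization Error Analysis}

\begin{lemma}\label{lem:bias}
We have $\|(I-GS)f^*\|_\infty\lesssim\ell\,\gamma_{q+1}^{\,r+1/2}+\lambda+\ell\delta$.
\end{lemma}

\begin{proof}
Let $(a_k,e_k)$ and $(a'_l,e'_l)$ be complete orthonormal eigensystems of $T$ and $S$. Then $\langle(T^r-S^r)e_k,e'_l\rangle=(a_k^r-(a'_l)^r)\langle e_k,e'_l\rangle$, and the same identity holds with $r$ replaced by $1$. The mean value theorem on $[0,\kappa^2]$ and summation of squares give the classical Lipschitz bound (cf.\ \cite{Kittaneh})
\[
\|T^r-S^r\|_{HS}\le r\kappa^{2r-2}\|T-S\|_{HS}\lesssim\delta.
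\]
Let $R=I-GS$, so that $0\le R\le I$. Let $\Pi$ be the orthogonal projection onto the span of the $\phi_k$ with $k\le q$. Since $(I-\Pi)R=I-\Pi$,
\[
Rf^*=R(T^r-S^r)g_0+\Pi RS^rg_0+(I-\Pi)S^rg_0.
\]
In the norm of $\Ht$, and hence uniformly, the first term is $O(\delta)$ and the second is $O(\lambda)$ by \eqref{eq:qual}. On the range of $I-\Pi$, the operator $S$ has norm at most $\tilde\lambda_{q+1}$. The min-max principle and \eqref{eq:delta} give $\tilde\lambda_{q+1}\le\gamma_{q+1}+\delta$. By Lemma~\ref{lem:embed} and \eqref{eq:norm},
\[
\|(I-\Pi)S^rg_0\|_\infty\lesssim\ell\,(\gamma_{q+1}+\lambda+2\delta)^{r+1/2}
\lesssim\ell\,\gamma_{q+1}^{\,r+1/2}+\lambda+\ell\delta,
\]
where the last step uses $\ell\lambda^{r-1/2}\lesssim1$ and $\delta\le\kappa^2$.
\end{proof}

\subsection{Sample Error Analysis}

Let $\zeta=(y_i-f^*(x_i))_{i\le m}$. Given the inputs, its entries are independent and centered, and each lies in an interval of length $2M$. We adapt the usual exponential moment bound for a maximum of sub-Gaussian variables \cite{BLM}, with an integral over $\M$ in place of the sum.

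\begin{lemma}\label{lem:noise}
With conditional probability at least $1-e^{-\tau}$,
\[
\|GZ^*\zeta\|_\infty\lesssim(\lambda+\delta)\sqrt{\tau+\log\log m}.
\]
\end{lemma}

\begin{proof}
Put $F=e^{\sigma\Delta}GZ^*\zeta$. By Lemma~\ref{lem:embed} and \eqref{eq:stable}, $F(x)=\langle\zeta,w_x\rangle_m$ for a vector $w_x$ that does not depend on the labels and satisfies
\[
m^{-1/2}\|w_x\|_m\lesssim m^{-1/2}\ell\,(2+\delta/\lambda)^{1/2}\lesssim\lambda+\delta.
\]
Hoeffding's inequality therefore gives $\E e^{a|F(x)|}\le2e^{a^2v^2/2}$ for all $x\in\M$ and $a>0$, with $v=C(\lambda+\delta)$. Since $GZ^*\zeta=e^{-\sigma\Delta}F$, Jensen's inequality yields
\[
e^{a\|GZ^*\zeta\|_\infty}\le\sup_x\int_\M H_\sigma(x,x')e^{a|F(x')|}\,d\mu_g(x')
\lesssim\ell^2\int_\M e^{a|F|}\,d\mu_g.
\]
So the left side has expectation at most $A\ell^2e^{a^2v^2/2}$, for a constant $A\ge1$. Markov's inequality with $a=u/v^2$ shows that $\|GZ^*\zeta\|_\infty>u$ has probability at most $A\ell^2e^{-u^2/(2v^2)}$. Take $u=v\sqrt{2\tau+2\log(A\ell^2)}$.
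\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sharp}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We have $y=Zf^*+\omega+\zeta$, where $\omega_i=\langle f^*,\Phi_{x_i}-z_i\rangle=O(\eta)$. By \eqref{eq:linear},
\begin{align*}
\tilde f_{D,\lambda}(j)-f^*(x_j)
={}&\langle GZ^*y,z_j-\Phi_{x_j}\rangle+(GZ^*\omega)(x_j)\\
&-((I-GS)f^*)(x_j)+(GZ^*\zeta)(x_j).
\end{align*}
By \eqref{eq:features}, \eqref{eq:stable} and $\|y\|_m\le M$, the first two terms are $O(\lambda^{-1/2}\eta)=O(m^{1/4}\eta)$. Lemmas~\ref{lem:bias} and \ref{lem:noise} bound the other two. Thus, with total probability at least $1-N^{-8}-2e^{-\tau}$,
\[
\max_{j\le N}|\tilde f_{D,\lambda}(j)-f^*(x_j)|
\lesssim m^{1/4}\eta+\ell\,\gamma_{q+1}^{\,r+1/2}+(\lambda+\ell\delta)\sqrt{\tau\log\log m}.
\]
Finally, $\lambda+\ell\delta\lesssim\ell\sqrt{\tau/m}+\ell\eta$ and $\ell\sqrt{\log\log m}\lesssim m^{1/4}$, which gives \eqref{eq:sharp}.
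\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For large $m$, Theorem~\ref{thm:sharp} applies and $N^{-8}\le e^{-\tau}$. Since $\eta\lesssim1/K+\epsilon^{1/4}$, the last term of \eqref{eq:sharp} is bounded by the last term of \eqref{eq:main}.

The parameter $\alpha$ enters \eqref{eq:main} only through the factor $(\sqrt m/\ell)^{\alpha/2}\ge1$, so it suffices to treat $\alpha=0$. Then $\theta_1\le\rho/2\le1/2$ and $\theta_2\ge d/4$. By \eqref{eq:weyl} and the choice of $q$, we have $(r+\frac12)t\mu_{q+1}\ge\frac\rho2\log m$. Hence
\[
\ell\,\gamma_{q+1}^{\,r+1/2}\lesssim\ell\,m^{-\rho/2}\le m^{-\theta_1}(\log m)^{\theta_2}.
\]
The middle term of \eqref{eq:sharp} is $O(\tau m^{-\theta_1}(\log m)^{\theta_2})$ if $\theta_1<1/2$. If $\theta_1=1/2$, then $\beta\ge1/2$, which forces $\xi>1$ and so $\theta_2>d/4$. The same bound therefore holds in that case too.
\end{proof}

\begin{thebibliography}{99}
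\small
\bibitem{ASSS} A.~Agarwal, D.~Shah, D.~Shen, and D.~Song. On robustness of principal component regression. arXiv:1902.10920, 2019.
\bibitem{BPR} F.~Bauer, S.~Pereverzev, and L.~Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity}, 23:52--72, 2007.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CGL} J.~Calder, N.~Garc\'ia Trillos, and M.~Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.}, 54:1169--1222, 2022.
\bibitem{Chavel} I.~Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.
\bibitem{CW22} X.~Cheng and N.~Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. \emph{Appl. Comput. Harmon. Anal.}, 61:132--190, 2022.
\bibitem{CW26} X.~Cheng and N.~Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.
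\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.
\bibitem{DWW} D.~B. Dunson, H.-T. Wu, and N.~Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.}, 55:282--336, 2021.
\bibitem{FS} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.}, 21(205):1--38, 2020.
\bibitem{GXGZ} Z.-C. Guo, D.-H. Xiang, X.~Guo, and D.-X. Zhou. Thresholded spectral algorithms for sparse approximations. \emph{Anal. Appl.}, 15:433--455, 2017.
\bibitem{HHS} J.~Harlim, D.~Huang, and J.~Song. Diffusion maps kernel ridge regression. arXiv:2608.09623, 2026.
\bibitem{Kittaneh} F.~Kittaneh. On Lipschitz functions of normal operators. \emph{Proc. Amer. Math. Soc.}, 94:416--418, 1985.
\bibitem{LY} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156:153--201, 1986.
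\bibitem{MRD} A.~McRae, J.~Romberg, and M.~Davenport. Sample complexity and effective dimension for regression on manifolds. In \emph{Advances in Neural Information Processing Systems 33}, 2020.
\bibitem{Nash} J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80:931--954, 1958.
\bibitem{Singer} A.~Singer. From graph to manifold Laplacian: the convergence rate. \emph{Appl. Comput. Harmon. Anal.}, 21:128--134, 2006.
\bibitem{Taylor} M.~E. Taylor. \emph{Partial Differential Equations I}. Springer, second edition, 2011.
\bibitem{Wahl} M.~Wahl. A kernel-based analysis of Laplacian Eigenmaps. arXiv:2402.16481, 2024.
\bibitem{XJS} W.~Xia, J.~Jiang, and L.~Shi. Diffusion-based semi-supervised spectral algorithm for regression on manifolds. arXiv:2410.14539, 2024.
\bibitem{XS} W.~Xia and L.~Shi. Spectral algorithms on manifolds through diffusion. arXiv:2403.03669, 2024.
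\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:features}}\label{app}

Throughout, $N$ is large. When a function on $\M$ is used as a vector in $\R^N$, it stands for its values at $x_1,\dots,x_N$. Set
\[
\Lambda=(\log N)^2,\qquad J=\#\{k:\mu_k\le\Lambda\}.
\]
We write $\tO(a)$ for a quantity bounded by $Ca$ times a power of $\log N$ whose exponent depends only on $d$. By \eqref{eq:weyl} and \eqref{eq:elliptic}, both $J$ and $\max_{k\le J}\|\psi_k\|_{C^3}$ are $\tO(1)$. Randomness enters only through the first lemma.

\begin{lemma}\label{lem:conc}
On an event $\Omega_1$ of probability at least $1-N^{-8}$, the following hold for all $i\le N$, all $k,l\le J$, and $s\in\{\epsilon/4,\epsilon/2\}$:
\begin{align}
\frac1{pN}\sum_{j\le N}H_s(x_i,x_j)&=1+O(\epsilon),\label{eq:rows}\\
\langle\psi_k,\psi_l\rangle_N&=\mathbf 1_{\{k=l\}}+\tO(\epsilon),\label{eq:ortho}\\
\|(L-\mu_k)\psi_k\|_\infty&=\tO(\sqrt\epsilon).\label{eq:consistent}
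\end{align}
\end{lemma}

\begin{proof}
Suppose that a function $F$ on $\M\times\M$ satisfies $|F|\le B\epsilon^{-d/2}$ and $\sup_x\int|F(x,\cdot)|\,d\nu\le B$. Given $x_i$, the variables $F(x_i,x_j)$ with $j\ne i$ are i.i.d.\ with variance at most $B^2\epsilon^{-d/2}$. By Bernstein's inequality and \eqref{eq:eps}, for a large constant $A$ their average deviates from its mean by more than $AB\epsilon$ with probability at most
\[
2\exp\big(-A^2(N-1)\epsilon^{d/2+2}/4\big)\le N^{-11}.
\]
Including the term $j=i$ changes the average by at most $2B\epsilon^{-d/2}/N\lesssim B\epsilon$. So, except with probability $N^{-10}$,
\[
\frac1N\sum_{j\le N}F(x_i,x_j)=\int_\M F(x_i,\cdot)\,d\nu+O(B\epsilon)\qquad\text{for all }i.
\]
We apply this to $2+J^2+J\le N^2$ functions and take a union bound. For \eqref{eq:rows}, take $F=H_s/p$, with $B=O(1)$ by \eqref{eq:gauss}. For \eqref{eq:ortho}, take $F(x,x')=\psi_k(x')\psi_l(x')/p$, with $B=\tO(1)$. For \eqref{eq:consistent}, take
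\[
F(x,x')=\frac1{p\epsilon}K_\epsilon(x,x')\big(\psi_k(x)-\psi_k(x')\big).
\]
Since $|x-x'|\sim d_\M(x,x')$, we have $|F|\le\tO(1)\,\epsilon^{-(d+1)/2}e^{-c\,d_\M(x,x')^2/\epsilon}$, so $B=\tO(\epsilon^{-1/2})$.

It remains to check that this last $F$ has mean $\mu_k\psi_k(x)+\tO(\sqrt\epsilon)$, which is the usual Taylor expansion \cite{CL}. The region outside a fixed small geodesic ball around $x$ contributes an exponentially small amount. Inside it, put $x'=\exp_xv$. Then $|x-x'|^2=|v|^2+O(|v|^4)$ and $d\mu_g=(1+O(|v|^2))\,dv$, uniformly in $x$. Therefore
\[
K_\epsilon(x,x')\,d\mu_g(x')=\Big[(4\pi\epsilon)^{-d/2}e^{-|v|^2/(4\epsilon)}
+O\Big(\big(|v|^2+|v|^4/\epsilon\big)\epsilon^{-d/2}e^{-c|v|^2/\epsilon}\Big)\Big]dv.
\]
Integrate $(\psi_k(x)-\psi_k(x'))/\epsilon=\tO(|v|/\epsilon)$ against this measure. The second term contributes $\tO(\sqrt\epsilon)$. The first is a centered Gaussian density with covariance $2\epsilon I$. Against it, the linear Taylor term integrates to zero, the quadratic term gives $\Delta\psi_k(x)=\mu_k\psi_k(x)$ up to an exponentially small error, and the cubic remainder gives $\tO(\sqrt\epsilon)$.
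\end{proof}

The next lemma is a Poincar\'e inequality. It says that a vector with small low-frequency coefficients has large graph energy.

\begin{lemma}\label{lem:poincare}
On $\Omega_1$, every $u\in\R^N$ satisfies
\[
\|u\|_N^2\le\frac C\Lambda\langle u,Lu\rangle_N+2\sum_{k\le J}\langle u,\psi_k\rangle_N^2.
\]
\end{lemma}

\begin{proof}
We compare the two quadratic forms
\begin{align*}
Q(s)&:=\frac1{(pN)^2}\sum_{i,j}H_s(x_i,x_j)u_iu_j=\sum_{k\ge1}e^{-s\mu_k}\langle u,\psi_k\rangle_N^2,\\
\epsilon\langle u,Lu\rangle_N&=\frac1{2(pN)^2}\sum_{i,j}K_\epsilon(x_i,x_j)(u_i-u_j)^2.
\end{align*}
By \eqref{eq:gauss} and $|x-x'|\le d_\M(x,x')$, we have $H_{\epsilon/2}\lesssim K_\epsilon$. Substituting $2u_iu_j=u_i^2+u_j^2-(u_i-u_j)^2$ into $Q$ and using \eqref{eq:rows}, we get
\[
Q(\epsilon/4)\le(1+C\epsilon)\|u\|_N^2,\qquad
Q(\epsilon/2)\ge(1-C\epsilon)\|u\|_N^2-C\epsilon\langle u,Lu\rangle_N.
\]
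Let $\vartheta=e^{-\epsilon\Lambda/4}$. The number $e^{-\epsilon\mu_k/4}(e^{-\epsilon\mu_k/4}-\vartheta)$ is at most $1-\vartheta$, and it is negative for $k>J$. Hence
\[
(1-\vartheta-2C\epsilon)\|u\|_N^2-C\epsilon\langle u,Lu\rangle_N
\le Q(\epsilon/2)-\vartheta Q(\epsilon/4)\le(1-\vartheta)\sum_{k\le J}\langle u,\psi_k\rangle_N^2.
\]
For large $N$ we have $1-\vartheta\ge\epsilon\Lambda/8\ge4C\epsilon$. Dividing by $(1-\vartheta)/2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:features}]
We work on $\Omega_1$ and fix $j\le N$. All bounds are uniform in $j$. Let $\chi\in\R^N$ be $pN$ times the $j$-th coordinate vector, so that $\langle u,\chi\rangle_N=u_j$. For $0\le s\le t$, define vectors in $\R^N$ by
\[
\tilde h_s=e^{-sL}\chi=\sum_{k\le N}e^{-s\tilde\mu_k}\tilde v_k(j)\tilde v_k,\qquad
h_s=\sum_{k\le J}e^{-s\mu_k}\psi_k(x_j)\psi_k,\qquad w_s=\tilde h_s-h_s.
\]

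\emph{Step 1: the two heat flows are close.} The matrix $L$ has zero row sums and nonpositive off-diagonal entries. So $e^{-sL}$ is stochastic, and it contracts $\|\cdot\|_\infty$. For $k\le J$, Duhamel's formula and \eqref{eq:consistent} give
\[
\|e^{-sL}\psi_k-e^{-s\mu_k}\psi_k\|_\infty
=\Big\|\int_0^se^{-(s-a)\mu_k}e^{-aL}(L-\mu_k)\psi_k\,da\Big\|_\infty=\tO(\sqrt\epsilon).
\]
By symmetry, $\langle\tilde h_s,\psi_k\rangle_N=(e^{-sL}\psi_k)_j$. By \eqref{eq:ortho}, $\langle h_s,\psi_k\rangle_N=e^{-s\mu_k}\psi_k(x_j)+\tO(\epsilon)$. Hence $\langle w_s,\psi_k\rangle_N=\tO(\sqrt\epsilon)$ for all $k\le J$, and Lemma~\ref{lem:poincare} yields, for a constant $c>0$,
\[
\langle w_s,Lw_s\rangle_N\ge c\Lambda\|w_s\|_N^2-\tO(\epsilon).
\]
Moreover, $\partial_sw_s=-Lw_s-\sum_{k\le J}e^{-s\mu_k}\psi_k(x_j)(L-\mu_k)\psi_k$, and the sum has norm $\tO(\sqrt\epsilon)$ by \eqref{eq:consistent}. Therefore
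\[
\frac d{ds}\|w_s\|_N^2\le-2\langle w_s,Lw_s\rangle_N+\|w_s\|_N^2+\tO(\epsilon)
\le-c\Lambda\|w_s\|_N^2+\tO(\epsilon).
\]
Initially $\|w_0\|_N^2\lesssim N$, and $e^{-c\Lambda t/6}$ decays faster than any power of $N$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:flows}
\|\tilde h_s-h_s\|_N=\tO(\sqrt\epsilon),\qquad t/6\le s\le t.
\end{equation}

\emph{Step 2: truncation at $K$.} By \eqref{eq:ortho}, $\|h_{t/6}\|_N^2\le H_{t/3}(x_j,x_j)+\tO(\epsilon)\lesssim1$. So \eqref{eq:flows} gives
\[
\sum_{k\le N}e^{-t\tilde\mu_k/3}\tilde v_k(j)^2=\|\tilde h_{t/6}\|_N^2\lesssim1.
\]
Averaging over $j$ shows that $\sum_ke^{-t\tilde\mu_k/3}\lesssim1$. The terms of this sum are nonincreasing, so $e^{-t\tilde\mu_k/3}\lesssim1/K$ for $k>K$. Put $\tilde z_j=\sum_{k\le K}e^{-t\tilde\mu_k/2}\tilde v_k(j)\tilde v_k$. Then $\langle\tilde z_i,\tilde z_j\rangle_N=\tilde H_{t,K}(i,j)$, and
\begin{equation}\label{eq:tail}
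\|\tilde h_{t/2}-\tilde z_j\|_N^2=\sum_{k>K}e^{-2t\tilde\mu_k/3}\,e^{-t\tilde\mu_k/3}\tilde v_k(j)^2\lesssim K^{-2}.
\end{equation}

\emph{Step 3: transfer to $\Ht$.} Let $U:\R^J\to(\R^N,\|\cdot\|_N)$ have columns $\psi_1,\dots,\psi_J$. By \eqref{eq:ortho}, $\|U^*U-I\|=\tO(\epsilon)$. The columns $e_1,\dots,e_J$ of $U(U^*U)^{-1/2}$ are thus orthonormal, with $\|e_k-\psi_k\|_N=\tO(\epsilon)$. Complete them to an orthonormal basis $e_1,\dots,e_N$. Let $V:\R^N\to\Ht$ be the linear isometry with $Ve_k=e^{-t\mu_k/2}\psi_k$; it does not depend on $j$. The vectors $z_j=V\tilde z_j$ then have Gram matrix $\tilde H_{t,K}$.

By \eqref{eq:flows} and \eqref{eq:tail}, $\tilde z_j$ is within $O(1/K)+\tO(\sqrt\epsilon)$ of $\sum_{k\le J}e^{-t\mu_k/2}\psi_k(x_j)e_k$. The map $V$ sends this sum to $\sum_{k\le J}e^{-t\mu_k}\psi_k(x_j)\psi_k$, whose squared distance from $\Phi_{x_j}$ in $\Ht$ is
\[
\sum_{k>J}e^{-t\mu_k}\psi_k(x_j)^2\le e^{-t\Lambda/2}H_{t/2}(x_j,x_j)\lesssim\epsilon.
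\]
Hence $\|z_j-\Phi_{x_j}\|=O(1/K)+\tO(\sqrt\epsilon)$, which proves \eqref{eq:features}.
\end{proof}

\end{document}
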